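# Single-Pass Certificates Are Near-Optimal Under Levenshtein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz text classifier can be certified against insertions, deletions and substitutions in one forward pass. It has been unknown how much robustness must be given up to obtain such a certificate. We show that on Markov text almost none must be. First, a fixed bank of one-layer convolutional features can imitate *any* classifier, including a Transformer with a tokenizer. With high probability on text of length $n$, the imitation makes the same prediction and certifies $1-\varepsilon$ times the original's *true* robust radius, less $O(\sqrt n)$, whenever this quantity is positive. One network does this for all lengths and all sources in a given Markov class, and the $\sqrt n$ term is necessary. Second, when each of two classes is a Markov source, the additive term disappears. On long text, a convolutional classifier with a linear head verifies, at radius $(1-\varepsilon)k$, the best robust accuracy that any classifier has at radius $k$, up to $\varepsilon$. This holds uniformly in $k$. Kernel sizes are polynomial in $1/\varepsilon$ and independent of $n$. The main tool is a convolutional form of Kantorovich–Rubinstein duality for the Levenshtein distance.

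## 1 Introduction

Small typing errors can change the output of a text classifier, and the Levenshtein distance is the natural measure of their size. Abad Rocamora et al. (2025) proposed to certify against such errors with a convolutional classifier of known Lipschitz constant. The certificate is then a margin divided by that constant. It is deterministic and takes one forward pass.

Their experiments leave a large gap. On AG-News at distance one, their method verifies 38.80% of the sentences, while exhaustive search shows that the same model is robust on 62.07%. They also identify tokenizers and Transformers as obstacles to going further. This raises a basic question: **can a single-pass convolutional certificate reach the robustness of an unrestricted classifier with an unrestricted verifier?**

There are two reasons to doubt it. Sum pooling forgets long-range order, whereas the Levenshtein distance is defined by a global alignment. Also, a single Lipschitz constant must hold on all strings, including those that never occur as data.

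We prove that the answer is yes for Markov text, up to losses that we quantify.

1. **Duality** (Theorem 4.1). The optimal transport distance between two Markov sources, with Levenshtein cost, is witnessed by a sliding-window function up to a factor $1+\varepsilon$ and an additive constant.
2. **Distillation** (Theorem 4.2). Every classifier, with any number of classes, has a convolutional imitation that certifies almost all of its true robust radius. The additive loss $O(\sqrt n)$ cannot be avoided (Proposition 4.5).
3. **Optimal accuracy** (Theorem 4.6). For two sources, a linear head attains the optimal robust accuracy up to $\varepsilon$, with no additive loss in the radius. This includes the regime $k=O(\sqrt n)$, where the optimal accuracy can lie strictly between chance and one.

Theorem 4.8 extends distillation to sources with unbounded memory, with a larger loss. Our networks can be exponentially wide in their kernel size. The results describe what the approach can achieve and do not give a practical training method.

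**Table 1: Approaches to verification under Levenshtein distance.**

| Method | Insertions and deletions | Deterministic | One pass | Near-optimality among all classifiers |
|---|---|---|---|---|
| Huang et al. (2019) | no | yes | no | not shown |
| Huang et al. (2023; 2024) | yes | no | no | not shown |
| Abad Rocamora et al. (2025) | yes | yes | yes | not shown |
| This work | yes | yes | yes | on Markov text |

**Notation:** $\Gamma$ is a finite alphabet with at least two letters, and $\Gamma^*$ is the set of strings, including $\emptyset$. A *factor* is a contiguous substring. We write $d$ for the Levenshtein distance and $\operatorname{Lip}(F)$ for the Lipschitz constant of $F:\Gamma^*\to\mathbb R$. The mean of $F$ under a law $\mu$ is $\mu F$, and $\operatorname{sd}_\mu(F)$ is its standard deviation.

## 2 Related Work

**Verification in NLP:** Interval bound propagation certifies against substitutions (Huang et al., 2019; Jia et al., 2019). Randomized deletion gives probabilistic Levenshtein certificates (Huang et al., 2023; 2024). Our starting point is the single-pass approach of Abad Rocamora et al. (2025). These works propose certificates but do not compare them with the best possible classifier.

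**Expressiveness of Lipschitz networks:** Norm-constrained networks are universal in several finite-dimensional settings (Anil et al., 2019; Zhang et al., 2021; Goujon, 2026). Those constructions read an entire input of fixed dimension. Our filters have a fixed window and must work at every length. Ukkonen (1992) used substring counts to bound the edit distance from below. Such a bound can be very loose for individual strings. We show that suitably weighted counts are nearly exact for sources.

**Optimal robust classification:** Optimal adversarial risk has a description by optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020), which does not supply a classifier of bounded size. Simple optimal tests are known for independent data under contamination (Huber, 1965; Rieder, 1978) and under letterwise distortion (Barni and Tondi, 2014). Li et al. (2026) study Markov sources whose next-token laws are contaminated. Our adversary instead sees the finished string and may insert and delete letters.

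**Distances between processes:** The closest results to Theorem 4.1 are dual formulas for Ornstein's $\bar d$ distance, which has Hamming cost (De Palma and Trevisan, 2022; Chazottes et al., 2026). Under substitutions, averaging a Lipschitz function over sliding windows preserves its normalized constant. Under insertions it need not, because the inserted letter pushes another letter out of each window. Overcoming this is our main technical step. The use of edit distance between processes goes back to Feldman (1976).

Our proofs also adapt the extension formula of McShane (1934) and the projection method of Hájek (1968). The Gaussian inequality (12) is familiar from randomized smoothing (Salman et al., 2019).

## 3 Preliminaries

A *classifier* is any map $\mathsf T$ from $\Gamma^*$ to a finite set of classes. If $\mathsf T$ is not constant, its *robust radius* $R_{\mathsf T}(x)$ is the largest integer $k$ such that $\mathsf T$ is constant within distance $k$ of $x$.

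### 3.1 Convolutional certificates

**Definition 3.1 (Score).** Pad $x$ on both sides with a blank symbol $\bot$. A *score of window $q$* is a function
$$g(x)=\sum_{i\in\mathbb Z}\varphi(x_{i+1}\cdots x_{i+q}),\qquad \varphi:(\Gamma\cup\{\bot\})^q\to\mathbb R,\quad \varphi(\bot^q)=0 .$$
We write $\mathcal B_q$ for the set of such scores with $\operatorname{Lip}(g)\le1$.

A score is computed by one convolutional ReLU layer with biases and one filter per pattern, followed by sum pooling and a linear map. The effect of an edit depends only on the $q-1$ symbols on either side of it. Hence $\operatorname{Lip}(g)$ can be computed **exactly**, once for all inputs, with $O(q(|\Gamma|+1)^{2q})$ table lookups. This is about quadratic in the number of filters. It also follows that $\mathcal B_q$ is a polytope.

**Definition 3.2 (Certified convolutional classifier).** Let $\Phi=(g_1,\dots,g_K)$ with each $g_j\in\mathcal B_q$. For each class $y$, let the *head* $H_y:\mathbb R^K\to\mathbb R$ be 1-Lipschitz for the $\ell_\infty$ norm. The classifier outputs the class that maximizes $f_y(x)=H_y(\Phi(x))$. Its *certified radius* is
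$$\rho_f(x,y)=\tfrac12\Big(f_y(x)-\max_{y'\ne y}f_{y'}(x)\Big).$$

Each $f_y$ is 1-Lipschitz. So $\rho_f(x,y)>k$ proves that every string within distance $k$ of $x$ receives the label $y$. **This guarantee needs no assumption on the data.** Our assumptions are used only to show that $\rho_f$ is large.

**Remark 3.3.** We do not rely on the layerwise bound of Abad Rocamora et al., because convolutions need not be Lipschitz for the ERP distance on which it is based. For instance, $(1,1)$ and $(1,0,1)$ are at ERP distance zero, but their convolutions with $(1,-1)$ are not.

### 3.2 Text sources

Fix $r\ge1$ and $0<\alpha\le1/|\Gamma|$. Let $\mathcal M$ be the set of stationary Markov sources of order $r$ with transition probabilities $P(e\mid s)\ge\alpha$ for all $s\in\Gamma^r$ and $e\in\Gamma$. We identify a source with its transition table and write $P^n$ for the law of $n$ consecutive letters. For $P,Q\in\mathcal M$, put
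$$\Delta=\max_{s,e}|P(e\mid s)-Q(e\mid s)|.$$
Unless stated otherwise, the positive constants $C,c$ and those hidden in $O(\cdot)$ depend only on $(\Gamma,r,\alpha)$. They may change from line to line.

The transport distance between two laws on strings is
$$W(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\mathbb E\,d(X,Y)=\sup_{\operatorname{Lip}(F)\le1}(\mu F-\nu F).$$
The equality is Kantorovich–Rubinstein duality. Finally, we put $\eta=\sqrt{(\log q)/q}$.

## 4 Method

Section 4.1 states the duality theorem. Sections 4.2 and 4.3 turn it into guarantees on radius and accuracy, and Section 4.4 weakens the Markov assumption. The proofs are in Appendix A.

### 4.1 Convolutional duality

**Theorem 4.1 (Convolutional duality).** For every $q\ge r+1$ there is a bank $\Phi$ of at most $q^C$ scores in $\mathcal B_q$ such that, for all $P,Q\in\mathcal M$ and all lengths $n,n'\ge1$,
$$\|P^n\Phi-Q^{n'}\Phi\|_\infty\;\le\;W(P^n,Q^{n'})\;\le\;(1+C\eta)\,\|P^n\Phi-Q^{n'}\Phi\|_\infty+Cq^2 .$$

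The additive error does not grow with the length. The theorem is therefore informative even when the sources are so close that $W=o(n)$.

The proof starts from an arbitrary Lipschitz function and has three steps.

1. Averaging over random contexts makes the function nearly additive under concatenation on typical strings.
2. An extension lemma makes it nearly additive on all strings, without increasing its Lipschitz constant.
3. Averaging over windows of *every* length up to $q$ produces a score. The effects of letters pushed out of the windows cancel between consecutive lengths.

### 4.2 Distilling an arbitrary classifier

**Theorem 4.2 (Distillation).** For every $\varepsilon\in(0,1/2)$ there is a bank $\Phi$ of at most $\varepsilon^{-C}$ scores, of window $q\le C\varepsilon^{-2}\log(1/\varepsilon)$, with the following property. For every classifier $\mathsf T$ taking $o\ge2$ values, there are heads such that, for every $P\in\mathcal M$, $n\ge1$ and $\delta\in(0,1)$,
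$$\rho_f(x,\mathsf T(x))\;\ge\;(1-\varepsilon)R_{\mathsf T}(x)-C\sqrt{n\log\frac{o}{\varepsilon\delta}}-Cq^2$$
with probability at least $1-\delta$ over $x\sim P^n$.

Nothing is assumed about the architecture, size or Lipschitz constant of $\mathsf T$. The features do not depend on $\mathsf T$, and the heads do not depend on $P$ or $n$. We can therefore average the theorem over sources and lengths.

**Corollary 4.3 (Verified accuracy on mixtures).** Let the text follow any mixture of laws $P^n$ with $P\in\mathcal M$ and $n\le N$, and let it be labelled in any way. For every $k$, the verified accuracy of $f$ at radius
$$(1-\varepsilon)k-C\sqrt{N\log(o/(\varepsilon\delta))}-Cq^2,$$
when this is nonnegative, is at least the true robust accuracy of $\mathsf T$ at radius $k$, minus $\delta$.

**Remark 4.4 (Size of the heads).** For lengths up to $N$, each head can be taken to be a minimum of $N^{O(1)}$ units $z\mapsto b+\|z-w\|_\infty$. These are the $\ell_\infty$-distance neurons of Zhang et al. (2021).

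**Proposition 4.5 (The additive loss is necessary).** There is a binary classifier $\mathsf T$ such that, for every large even $n$ and every certified convolutional classifier $f$ of window $q$, a uniformly random $x\in\Gamma^n$ satisfies
$$R_{\mathsf T}(x)\ge c\sqrt n\qquad\text{and}\qquad\rho_f(x,\mathsf T(x))\le4q$$
with probability at least $2/5$.

### 4.3 Optimal robust accuracy with a linear head

Suppose that class $0$ has prior $\pi$ and law $P^n$, and class $1$ has law $Q^n$. Let $\operatorname{Opt}_k$ be the largest probability, over all classifiers, that the correct label is returned on every string within distance $k$ of the input.

For $g\in\mathcal B_q$ and $\theta\in\mathbb R$, take the linear heads $f_0=g-\theta=-f_1$. The verified accuracy at radius $k$ is then
$$\operatorname{Ver}_k(g,\theta)=\pi\,P^n(g-\theta>k)+(1-\pi)\,Q^n(g-\theta<-k).$$
It never exceeds $\operatorname{Opt}_k$. The next theorem is a converse.

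**Theorem 4.6 (Optimality at every radius).** For every $\varepsilon\in(0,1/2)$ there are $q\le C\varepsilon^{-12}\log(1/\varepsilon)$ and $n_0=n_0(\Gamma,r,\alpha,\varepsilon)$ such that, for all $n\ge n_0$, all $P,Q\in\mathcal M$, all priors and all integers $k\ge0$,
$$\sup_{g\in\mathcal B_q,\;\theta\in\mathbb R}\operatorname{Ver}_{\lceil(1-\varepsilon)k\rceil}(g,\theta)\;\ge\;\operatorname{Opt}_k-\varepsilon .$$

The sources and the radius may depend on $n$. The hardest case is when $\Delta$ is of order $n^{-1/2}$ and $k$ is of order $\sqrt n$. There, a single score must have the right mean, the right variance and the right worst-case Lipschitz constant.

**Remark 4.7 (Learning from samples).** The set of labelled examples verified by $(g,\theta)$ is a halfspace in $O((|\Gamma|+1)^q)$ signed pattern counts. By the Vapnik–Chervonenkis bound, maximizing empirical verified accuracy on $O(((|\Gamma|+1)^q+\log(1/\delta))/\varepsilon^2)$ examples loses at most a further $\varepsilon$, with probability $1-\delta$. This sample size does not depend on $n$ or $k$.

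### 4.4 Sources with unbounded memory

Call a stationary source $P$ *$\tau$-forgetful* if, for every $m$ and every word $u$ of positive probability, the law of the $m$ letters following $u$ is within $W$-distance $\tau$ of $P^m$. By coupling, every hidden Markov source with a finite, irreducible and aperiodic hidden chain is $\tau$-forgetful for some $\tau$.

**Theorem 4.8.** Fix $\tau\ge1$ and $\varepsilon\in(0,1/2)$. There is a finite bank of scores of window $q\le C_\tau\varepsilon^{-2}\log(1/\varepsilon)$ with the following property. Every classifier $\mathsf T$ taking $o\ge2$ values has heads such that, for every $\tau$-forgetful $P$, $n\ge1$ and $\delta\in(0,1)$,
$$\rho_f(x,\mathsf T(x))\ge(1-\varepsilon)R_{\mathsf T}(x)-\varepsilon n-C'\sqrt{n\log(o/\delta)}$$
with probability at least $1-\delta$ over $x\sim P^n$. Here $C_\tau$ depends only on $\tau$, and $C'$ depends only on $(\Gamma,\tau,\varepsilon)$.

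## 5 Conclusion

On Markov text, one convolutional layer with a global Lipschitz constant suffices for near-optimal Levenshtein certification. It can certify almost the whole robust radius of an arbitrary classifier. For two sources, a linear head already reaches the optimal robust accuracy. Within this model of text, a tokenizer, attention or an expensive verifier can add only the losses stated in our theorems.

**Future directions and challenges:**

i) **Efficiency.** We use up to $(|\Gamma|+1)^q$ filters, and the heads in Theorem 4.2 are defined from the true robust radii of $\mathsf T$. We give no efficient procedure for finding them.

ii) **Quantitative bounds.** We do not know the smallest possible window. The constants can be large, and our proof does not bound $n_0$ explicitly.

iii) **Nonstationary text.** A class that depends on where a passage occurs requires features that retain position, as Proposition 4.5 illustrates.

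## References

- E. Abad Rocamora, G. G. Chrysos and V. Cevher. Certified robustness under bounded Levenshtein distance. ICLR, 2025. arXiv:2501.13676.
- C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. arXiv:1407.3704, 2014.
- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- J.-R. Chazottes, P. Collet and F. Redig. Gaussian concentration, integral probability metrics, and coupling functionals for infinite lattice systems. arXiv:2603.17861, 2026.
- G. De Palma and D. Trevisan. The Wasserstein distance of order 1 for quantum spin systems on infinite lattices. arXiv:2210.11446, 2022.
- J. Feldman. New K-automorphisms and a problem of Kakutani. Israel J. Math., 1976.
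- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist., 1968.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
- P.-S. Huang et al. Achieving verified robustness to symbol substitutions via interval bound propagation. EMNLP, 2019.
- Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS, 2023.
- Z. Huang et al. CERT-ED: Certifiably robust text classification for edit distance. arXiv:2408.00728, 2024.
- P. J. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.
- R. Jia et al. Certified robustness to adversarial word substitutions. EMNLP, 2019.
- J. Li, S. Chakraborty and A. Tewari. Robust detection of LLM-generated text under contamination. arXiv:2609.29935, 2026.
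- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. Ann. Probab., 1996.
- E. J. McShane. Extension of range of functions. Bull. AMS, 1934.
- M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- H. Rieder. A robust asymptotic testing model. Ann. Statist., 1978.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
- E. Ukkonen. Approximate string-matching with q-grams and maximal matches. Theoret. Comput. Sci., 1992.
- B. Zhang, T. Cai, Z. Lu, D. He and L. Wang. Towards certifying $\ell_\infty$ robustness using neural networks with $\ell_\infty$-dist neurons. ICML, 2021.

## Appendix A: Proofs

We use the splitting identity
$$d(xy,v)=\min_{v=v'v''}\big(d(x,v')+d(y,v'')\big).$$
The *defect* of a function $G$ at $(u,v)$ is $G(uv)-G(u)-G(v)$. The *rate* of a score $g$ with table $\varphi$ is $P(g)=P^q\varphi$. For $\chi:\Gamma^\ell\to\mathbb R$, let $z_\chi(x)$ be the sum of $\chi$ over all length-$\ell$ factors of $x$, counted with multiplicity. This is a score of window $\ell$.

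### A.1 Basic estimates

The first lemma collects standard facts about Markov chains; for (b), see also Marton (1996).

**Lemma A.1.** Let $P,Q\in\mathcal M$.

(a) Runs of $P$ from any two pasts can be coupled to agree after a time with an exponential tail, uniformly on $\mathcal M$. The same holds in reversed time. Replacing $P$ by $Q$ at one transition, or in the law of the initial state, changes the mean of a 1-Lipschitz function by at most $C\Delta$. In particular, $W(P^n,Q^n)\le C\Delta n$.

(b) If $\operatorname{Lip}(F)\le L$, then $P^n(|F-P^nF|\ge t)\le2\exp(-ct^2/(L^2n))$.

(c) For $K:\Gamma^\ell\to\mathbb R$,
$$|P^\ell K-Q^\ell K|\le C\Delta\sqrt\ell\,(P^\ell K^2+Q^\ell K^2)^{1/2}.$$
The same bound holds for the two laws formed by a common random state in $\Gamma^r$ followed by $\ell$ steps of $P$ or of $Q$.

(d) For a fixed score $g$, the limit $\sigma_P(g)^2=\lim_n\operatorname{Var}_{P^n}(g)/n$ exists and is continuous in $P$. If $P$ varies with $n$ and converges to $\mu$, then $(g-P^ng)/\sqrt n$ converges in law to $N(0,\sigma_\mu(g)^2)$. Moreover,
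$$\sigma_P(z_\chi)\le(\sqrt\ell+C)\operatorname{sd}_{P^\ell}(\chi).$$

*Proof.* In every $r$ steps, two runs can be made to emit the same word with probability at least $\alpha^r$. The reversed chain has order $r$ and transition probabilities at least $\alpha^{r+1}$. The stationary law on $\Gamma^r$ is a smooth function of the table and is bounded below by $\alpha^r$. A changed transition or initial state can thus be coupled with failure probability $O(\Delta)$, after which the runs rejoin. This proves (a).

By (a), the Doob martingale of $F$ has increments at most $CL$. Azuma's inequality gives (b).

In (c), the relative entropy is at most $C\Delta^2\ell$, and it bounds the squared Hellinger distance. Apply Cauchy–Schwarz.

In (d), the covariance series converges uniformly by (a). The limit law follows from the martingale central limit theorem for arrays (Hall and Heyde, 1980), applied through the Poisson equation of the chain. For the last bound, put $t=\lceil\sqrt\ell\rceil$ and group the windows by their position modulo $\ell+t$. Within a group, windows $j$ apart are separated by at least $jt$ letters, so their correlation is at most $Ce^{-cjt}$. The triangle inequality over groups gives
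$$\sigma_P(z_\chi)^2\le(\ell+t)(1+Ce^{-ct})\operatorname{Var}(\chi)\le(\ell+C\sqrt\ell)\operatorname{Var}(\chi).\qquad\square$$

**Lemma A.2.** Let $g\in\mathcal B_q$. All its defects are at most $4q$ in absolute value, and $|P^ng-nP(g)|\le4q$. The first and second derivatives of $P\mapsto P(g)$ on $\mathcal M$ are $O(q^3)$.

*Proof.* The defect at $(u,v)$ is unchanged if we keep only the last $q$ letters of $u$ and the first $q$ letters of $v$. Since $|g(x)|\le|x|$, it is at most $4q$. Hence $|P^{mn}g-mP^ng|\le4qm$. Divide by $m$ and let $m\to\infty$.

Finally, $P(g)=P^{q+1}g-P^qg$. The derivatives of order at most two of the probability of a word of length $m$ are at most $Cm^2$ times that probability. $\square$

### A.2 From Lipschitz functions to scores

**Lemma A.3 (Extension).** Let $G(\emptyset)=0$ and $\lambda=\operatorname{Lip}(G)<\infty$. Let $\mathcal T\ni\emptyset$ be closed under taking factors. Suppose that the defect of $G$ at $(u,v)$ is at most $D$ in absolute value whenever $uv\in\mathcal T$. Then some $\lambda$-Lipschitz function $G^*$ agrees with $G$ on $\mathcal T$ and has all its defects in $[-D,D]$.

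*Proof.* Define
$$G^*(x)=\inf_{j\ge1,\;v_1,\dots,v_j\in\mathcal T}\Big\{\lambda\,d(x,v_1\cdots v_j)+\sum_{i=1}^jG(v_i)+(j-1)D\Big\}.$$
Given a candidate $(v_1,\dots,v_j)$, split $x=x_1\cdots x_j$ so that the distance equals $\sum_id(x_i,v_i)$. The value of the candidate is at least
$$\sum_iG(x_i)+(j-1)D\ge-\lambda|x|.$$
Thus $G^*$ is finite, and it is $\lambda$-Lipschitz as an infimum of such functions. If $x\in\mathcal T$, the left side above is at least $G(x)$. The candidate $v_1=x$ attains $G(x)$, so $G^*(x)=G(x)$.

Joining candidates for $x$ and $y$ gives $G^*(xy)\le G^*(x)+G^*(y)+D$.

Conversely, take a candidate for $xy$. Cut its concatenation as in the splitting identity, say inside $v_i=v'v''$. Both $v'$ and $v''$ lie in $\mathcal T$. We obtain candidates for $x$ and $y$ whose penalties still total $(j-1)D$. Their values exceed the original by $G(v')+G(v'')-G(v_i)\le D$. Hence $G^*(x)+G^*(y)\le G^*(xy)+D$. $\square$

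**Lemma A.4 (Averaging over window lengths).** Let $G(\emptyset)=0$, with all defects in $[-D,D]$. For an integer interval $V$, let $x_V$ consist of the letters of $x$ whose positions lie in $V$. Put
$$S_\ell(x)=\sum_{|V|=\ell}G(x_V),\qquad g=\frac{2}{q(q+1)}\sum_{\ell=1}^qS_\ell .$$
Then $g$ is a score of window $q$, and $\operatorname{Lip}(g)\le\operatorname{Lip}(G)+2D/q$.

*Proof.* Grouping intervals by their left endpoint shows that $g$ is a score. A substitution changes $S_\ell$ by at most $\ell\operatorname{Lip}(G)$, which gives the bound for substitutions.

Now insert a letter $e$ into $uv$. Let $u_i$ be the last $\min(i,|u|)$ letters of $u$, and let $v_j$ be the first $\min(j,|v|)$ letters of $v$. Intervals lying on one side of the insertion cancel, so
$$S_\ell(uev)-S_\ell(uv)=\sum_{\substack{i+j=\ell-1\\i,j\ge0}}G(u_iev_j)-\sum_{\substack{i+j=\ell\\i,j\ge1}}G(u_iv_j).$$
Let $E_\ell$ be the sum of the defects at $(u_i,v_j)$ over $i+j=\ell$. Terms with $i=0$ or $j=0$ vanish, so $E_0=0$ and $|E_q|\le qD$.

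Removing $e$ from the first sum changes it by at most $\ell\operatorname{Lip}(G)$. The two sums then equal $E_{\ell-1}$ and $E_\ell$, each plus the same quantity $\sum_{i=1}^{\ell-1}(G(u_i)+G(v_i))$. Therefore
$$\big|S_\ell(uev)-S_\ell(uv)-(E_{\ell-1}-E_\ell)\big|\le\ell\operatorname{Lip}(G).$$
Summing over $\ell$, the terms $E_{\ell-1}-E_\ell$ telescope to $-E_q$. This gives the bound for insertions, and hence for deletions. $\square$

**Lemma A.5 (Localization).** Let $q\ge2$, $L\ge1$, $G(\emptyset)=0$ and $\operatorname{Lip}(G)\le L$. Suppose that, for $1\le\ell\le q$,
$$|P^\ell G-a\ell|\le C_0L,\qquad|Q^\ell G-b\ell|\le C_0L.\tag{1}$$
There is a score $g$ of window $q$, determined by $G,q,L$ and the constants alone, with the following properties. Here $C$ may also depend on $C_0$.

(i) $\operatorname{Lip}(g)\le\operatorname{Lip}(G)+CL\eta$, and $|P(g)-a|+|Q(g)-b|\le CL\eta$.

(ii) If, for $1\le\ell\le q$,
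$$|P^\ell G-Q^\ell G-(a-b)\ell|\le C_0L\Delta\sqrt\ell,\tag{2}$$
then $|P(g)-Q(g)-(a-b)|\le CL\Delta\eta$.

(iii) If $\operatorname{sd}_{P^\ell}(G)\le\sqrt\ell+C_0L$ for $1\le\ell\le q$, then $\sigma_P(g)\le1+CL\eta$.

*Proof.* Put $D=C_1L\sqrt{q\log q}$. Let $\mathcal T$ consist of the words of length at most $q$ in which every factor $uv$ has defect in $[-D,D]$.

Such a word lies in $\mathcal T$ if all its factors $u$ satisfy $|G(u)-a|u||\le D/3$. The same is true with $b$ in place of $a$. Take $C_1$ large. Then (1), Lemma A.1(b) and a union bound over at most $q^2$ factors give
$$P^\ell(\mathcal T^c),\;Q^\ell(\mathcal T^c)\le q^{-3}\qquad(\ell\le q).$$

Let $G^*$ be given by Lemma A.3. On $\Gamma^\ell$, the difference $G^*-G$ is bounded by $2Lq$ and vanishes on $\mathcal T$. Its $L^2$ norm under either source is thus at most $2L$. Consequently $G^*$ inherits (1) and the hypothesis of (iii), with a larger constant. By Lemma A.1(c), it also inherits (2).

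Apply Lemma A.4 to $G^*$. The Lipschitz bound follows from $2D/q=2C_1L\eta$. The rate of the resulting score is
$$P(g)=\frac2{q(q+1)}\sum_{\ell=1}^qP^\ell G^*,$$
and likewise for $Q$. Summing (1) and (2) gives (i) and (ii).

Each $S_\ell$ differs by a bounded function from $z_\chi$, where $\chi=G^*|_{\Gamma^\ell}$. So Lemma A.1(d) gives
$$\sigma_P(g)\le\frac2{q(q+1)}\sum_{\ell=1}^q(\sqrt\ell+C)(\sqrt\ell+CL)\le1+CL\eta.\qquad\square$$

**Lemma A.6 (Random contexts).** Let $n\ge n'\ge1$, $q\ge2$ and $\operatorname{Lip}(F)\le1$. There are a 1-Lipschitz $G$ with $G(\emptyset)=0$ and numbers $a,b$ that satisfy (1) and (2) with $L=1$ and $C_0=O(1)$, and
$$P^nF-Q^{n'}F=na-n'b+O\big(q^2+(n-n')/q^2\big).\tag{3}$$

*Proof.* Let $(Z_t)_{t\le0}$ be a stationary run of $P$, and continue it for $t\ge1$ with the transitions of $Q$. Put
$$w(i,j)=\mathbb E\,F(Z_{-i+1}\cdots Z_j).$$
This function is 1-Lipschitz in each coordinate. By Lemma A.1(a),
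$$w(n,0)=P^nF,\qquad w(0,n')=Q^{n'}F+O(1),\qquad|w(i+1,j)-w(i,j+1)|\le C\Delta.$$

*Choice of $a$ and $b$.* Let $M=q^2$. Choose independently and uniformly
$$i\in\{0,\dots,n-1\},\qquad\omega\in[0,1),\qquad A,B\in\{0,\dots,M-1\}.$$
Put $y_m=\lfloor(n-m)n'/n+\omega\rfloor$, so that $y_0=n'$ and $y_n=0$. Put
$$I=i+A,\qquad J=y_{i+1}+B,\qquad\xi=y_i-y_{i+1}\in\{0,1\}.$$
Then $\mathbb E[\xi\mid i]=n'/n$. Define
$$a=\mathbb E[w(I+1,J)-w(I,J)],\qquad b=\mathbb E[w(I,J+1)-w(I,J)].$$
Telescoping over $i$ gives
$$n\,\mathbb E[w(I+1,J)-w(I,J+\xi)]=\mathbb E[w(n+A,B)-w(A,n'+B)]=P^nF-Q^{n'}F+O(M).$$
The left side also equals
$$n(a-b)+n\,\mathbb E\big[(1-\xi)(w(I,J+1)-w(I,J))\big].$$
Given $i$, the variable $y_{i+1}$ takes at most two values, which are adjacent. After averaging over $B$, the conditional mean of $w(I,J+1)-w(I,J)$ therefore varies with $\omega$ by at most $2/M$. The last term is thus $(n-n')(b+O(1/M))$, which proves (3).

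Shifting $I$ and $J$ by at most $\ell$ changes their law by $O(\ell/M)$ in total variation. Since $\ell^2\le M$ for $\ell\le q$, summing increments gives
$$\begin{aligned}\mathbb E[w(I+\ell,J)-w(I,J)]&=a\ell+O(1),\\ \mathbb E[w(I,J+\ell)-w(I,J)]&=b\ell+O(1),\\ \mathbb E[w(I+\ell,J)-w(I,J+\ell)]&=(a-b)\ell+O(\Delta).\end{aligned}\tag{4}$$
The last line uses the bound $C\Delta$ on the diagonal increments of $w$.

*Choice of $G$.* Given $(I,J)$, draw $U\sim P^I$ and $V\sim Q^J$ independently. Define
$$G(u)=\mathbb E[F(UuV)-F(UV)].$$
It is 1-Lipschitz and vanishes at $\emptyset$.

For $s\in\Gamma^r$, define $\widehat G(s,u)=\mathbb E F(U'uV')-\mathbb EF(UV)$. Here $U'$ consists of the last $I$ letters of a $P$-past conditioned to end in $s$, and $V'$ consists of $J$ letters generated by $Q$ after $su$. Coupling in both directions gives
$$|\widehat G(s,u)-G(u)|\le C,\qquad|\mathbb EF(UV)-\mathbb Ew(I,J)|\le C.$$

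Let $\nu_P$ and $\nu_Q$ be the laws of $(s,u)$ when $s\sim P^r$ and $u$ consists of $\ell$ further steps of $P$ or $Q$, respectively. Then
$$\nu_P\widehat G=\mathbb Ew(I+\ell,J)-\mathbb EF(UV),\qquad\nu_Q\widehat G=\mathbb Ew(I,J+\ell)-\mathbb EF(UV).$$
Also $\nu_PG=P^\ell G$ and $\nu_QG=Q^\ell G+O(\Delta)$. The first two lines of (4) now give (1). Lemma A.1(c) gives $|(\nu_P-\nu_Q)(\widehat G-G)|\le C\Delta\sqrt\ell$, so the last line of (4) gives (2). $\square$

### A.3 Duality and distillation

*Proof of Theorem 4.1.* The first inequality holds for every bank in $\mathcal B_q$. For the second, assume $n\ge n'$ and put $E=n\Delta+n-n'$. The case $E=0$ is trivial.

For any 1-Lipschitz $F$, Lemmas A.6 and A.5 give a score $g$ with $\operatorname{Lip}(g)\le1+C\eta$ and
$$nP(g)-n'Q(g)=n(P(g)-Q(g))+(n-n')Q(g)\ge P^nF-Q^{n'}F-C\eta E-Cq^2.$$
Hence
$$W(P^n,Q^{n'})\le(1+C\eta)\sup_{g\in\mathcal B_q}\big(nP(g)-n'Q(g)\big)+C\eta E+Cq^2.\tag{5}$$

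We next choose the bank. Put $v=n(P-Q)/E$, $\vartheta=(n-n')/E$ and $P_t=Q+t(P-Q)$. Then
$$\frac{nP(g)-n'Q(g)}E=\int_0^1\partial_vP_t(g)\,dt+\vartheta\,Q(g),$$
where $\partial_v$ differentiates the rate in the direction $v$. The parameters $(P,Q,v,\vartheta)$ range over a bounded set of fixed dimension. By Lemma A.2, the right side is $Cq^3$-Lipschitz in these parameters, uniformly over $g\in\mathcal B_q$.

Take a net of mesh $cq^{-4}$, which has at most $q^C$ points. For each point, put a maximizing $g\in\mathcal B_q$ in the bank. Write $N_\Phi=\|P^n\Phi-Q^{n'}\Phi\|_\infty$. By Lemma A.2, the supremum in (5) is at most $N_\Phi+E/q+8q$.

Add to the bank the length $|x|$ and the occurrence counts of all words of length $r$ or $r+1$, each count divided by $r+1$. These scores lie in $\mathcal B_q$. The length gives $n-n'\le N_\Phi$. Transition probabilities are ratios of the probabilities of these words, with denominators at least $\alpha^r$. So some word has probabilities under $P$ and $Q$ that differ by at least $c\Delta$. It follows that
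$$E\le C(N_\Phi+1).\tag{6}$$
Substituting both bounds in (5) finishes the proof. $\square$

*Proof of Theorem 4.2 and Remark 4.4.* Choose $q$ so that $C\eta\le\varepsilon$ in Theorem 4.1. For each class $y$, define the signed distance
$$F_y(x)=\begin{cases}d(x,\{\mathsf T\ne y\})-\frac12,&\mathsf T(x)=y,\\ \frac12-d(x,\{\mathsf T=y\}),&\mathsf T(x)\ne y.\end{cases}$$
It changes by at most one under a single edit. If $\mathsf T(x)=y$, then $F_y(x)\ge R_{\mathsf T}(x)$ and $F_{y'}(x)\le-R_{\mathsf T}(x)$ for all $y'\ne y$. Define
$$H_y(z)=\inf_{Q\in\mathcal M,\;m\ge1}\Big\{\frac{Q^mF_y}{1+\varepsilon}+\|z-Q^m\Phi\|_\infty\Big\}.\tag{7}$$
For every $P$ and $n$,
$$\frac{P^nF_y}{1+\varepsilon}-Cq^2\le H_y(P^n\Phi)\le\frac{P^nF_y}{1+\varepsilon}.$$
The lower bound is Theorem 4.1, and the upper bound comes from $(Q,m)=(P,n)$. Thus $H_y$ is finite and 1-Lipschitz. For $x\in\Gamma^n$ we obtain
$$\Big|f_y(x)-\frac{F_y(x)}{1+\varepsilon}\Big|\le\|\Phi(x)-P^n\Phi\|_\infty+|F_y(x)-P^nF_y|+Cq^2.$$
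Apply Lemma A.1(b) and a union bound to the at most $\varepsilon^{-C}$ scores and the $o$ functions $F_y$. Since $1/(1+\varepsilon)\ge1-\varepsilon$, the theorem follows.

For Remark 4.4, restrict (7) to $m\le N$ and to $Q$ in a net of mesh $1/N$. The lower bound on $H_y(P^n\Phi)$ is unaffected. By Lemma A.1(a), the upper bound increases by $O(1)$ for $n\le N$. $\square$

*Proof of Proposition 4.5.* Fix a letter. Let $Y(x)$ be its count in the first $\lfloor|x|/2\rfloor$ positions minus its count in the last $\lfloor|x|/2\rfloor$ positions. Let $\mathsf T(x)=\mathbf 1\{Y(x)>0\}$.

One edit of $x$ changes each half by at most two edits. So $\operatorname{Lip}(Y)\le4$ and $R_{\mathsf T}(x)\ge|Y(x)|/4-1$. By the central limit theorem, for large $n$ the event $|Y|\ge c\sqrt n$ has probability at least $4/5$.

Swapping the two halves of $x$ preserves the uniform law and this event. On the event, it reverses the label. By Lemma A.2, it changes every score in $\mathcal B_q$, and hence every $f_y$, by at most $8q$. The certified radii of the two strings, for their respective labels, thus sum to at most $8q$. At least one of them is at most $4q$. $\square$

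*Proof of Theorem 4.8.* In this proof $C$ depends only on $\tau$. Lemma A.1(b) still holds, because the Doob increments are at most $L(1+2\tau)$. Lemma A.5(i) and the bound $|P^ng-nP(g)|\le4q$ need nothing else besides stationarity.

In Lemma A.6, use instead $w(i,j)=\mathbb EF(UV)$, with independent $U\sim P^i$ and $V\sim Q^j$. This function is 1-Lipschitz in each coordinate, with $w(n,0)=P^nF$ and $w(0,n')=Q^{n'}F$. So (3) and the first two lines of (4) are proved as before. For the same $G$, forgetfulness gives
$$P^\ell G=\mathbb E[w(I+\ell,J)-w(I,J)]+O(\tau),\qquad Q^\ell G=\mathbb E[w(I,J+\ell)-w(I,J)]+O(\tau).$$
Hence (1) holds.

Let $\Phi$ consist of the vertices of $\mathcal B_q$, so that $N_\Phi=\sup_{g\in\mathcal B_q}(P^ng-Q^{n'}g)\ge|n-n'|$. Lemma A.5(i) and (3) give
$$W(P^n,Q^{n'})\le(1+C\eta)N_\Phi+C\eta\max(n,n')+Cq^2.$$
Since $\max(n,n')\le\min(n,n')+N_\Phi$, we may replace the maximum by the minimum after increasing $C$. Choose $q$ so that $C\eta\le\varepsilon$, and define the heads by (7) over $\tau$-forgetful sources. The proof of Theorem 4.2 applies with the additional error $\varepsilon n$. $\square$

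### A.4 Proof of Theorem 4.6

Choose $q=O(\varepsilon^{-12}\log(1/\varepsilon))$ so that $\eta\le c_0\varepsilon^6$, for a small constant $c_0$. We prove the theorem with an accuracy loss of $C\varepsilon$. Rescaling $\varepsilon$ then gives the stated form.

Consider any sequence of instances $(P,Q,\pi,k)$ with $n\to\infty$. It suffices to show that the bound holds along a subsequence, since otherwise we could choose a sequence of counterexamples. We suppress the dependence on $n$ and pass to subsequences freely.

Let $S_0,S_1\subseteq\Gamma^n$ be the strings that an optimal classifier labels $0$ and $1$ robustly at radius $k$. Then $d(S_0,S_1)>2k$. We may assume that
$$P^n(S_0)\to A_0,\qquad Q^n(S_1)\to A_1,\qquad k/\sqrt n\to\kappa,\qquad\Delta\sqrt n\to\beta,$$
where $\kappa$ and $\beta$ may be infinite.

If $A_0+A_1\le1+4\varepsilon$, a constant classifier suffices. So assume $A_0+A_1>1+4\varepsilon$, which implies $A_0,A_1>4\varepsilon$. Let $F=d(\cdot,S_1)$. It vanishes on $S_1$ and exceeds $2k$ on $S_0$. Lemma A.1(b) therefore gives
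$$W(P^n,Q^n)\ge P^nF-Q^nF\ge2k-C\sqrt{n\log(1/\varepsilon)}.\tag{8}$$

**Step 1: Well separated sources.** Suppose $\beta>C_2\varepsilon^{-2}$, with $C_2$ large. Theorem 4.1 gives $N_\Phi\ge(1-\varepsilon/2)W(P^n,Q^n)-Cq^2$, and (6) gives $N_\Phi\ge cn\Delta-C$. Average these bounds with weights $1-\varepsilon/2$ and $\varepsilon/2$, and use (8):
$$N_\Phi\ge2(1-\varepsilon)k+c\varepsilon n\Delta-C\sqrt{n\log(1/\varepsilon)}-Cq^2.$$
For large $n$, some $g\in\mathcal B_q$ thus satisfies
$$P^ng-Q^ng\ge2\lceil(1-\varepsilon)k\rceil+c\,C_2\,\varepsilon^{-1}\sqrt n.$$
Put $\theta$ midway between the two means. Lemma A.1(b) gives verified accuracy at least $1-\varepsilon$.

**Step 2: A criterion for close sources.** From now on $\beta\le C\varepsilon^{-2}$. By (8) and Lemma A.1(a), also $\kappa\le C\varepsilon^{-2}$. We may assume that $P$ and $Q$ converge to a common $\mu\in\mathcal M$, and that the limits
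$$h(se)=\lim\sqrt n\,\frac{P(e\mid s)-Q(e\mid s)}{\mu(e\mid s)}$$
exist. They satisfy $\sum_e\mu(e\mid s)h(se)=0$ and $\|h\|_\infty\le C\beta$.

For a fixed score $g$, write $\sigma(g)=\sigma_\mu(g)$ and $\gamma(g)=\lim\sqrt n\,(P(g)-Q(g))$. This limit is a directional derivative at $\mu$. Under $\mu$, the terms of $z_h$ are martingale differences. Together with differentiation of the rate, this gives
$$\gamma(z_h)=\sigma(z_h)^2=\mu^{r+1}h^2,\qquad\operatorname{Lip}(z_h)\le C\|h\|_\infty\le C\sigma(z_h).\tag{9}$$

Let $\mathcal N$ be the standard Gaussian distribution function. Put $s_i=\mathcal N^{-1}(A_i-\varepsilon)$ and $S=s_0+s_1$. Since $\mathcal N(s_0)-\mathcal N(-s_1)>2\varepsilon$, we have $5\varepsilon<S\le C/\varepsilon$.

It suffices to find a fixed score $g$ of window $q$ such that
$$\gamma(g)-2(1-\varepsilon)\kappa\operatorname{Lip}(g)>(S-2C_3\varepsilon)\,\sigma(g),\tag{10}$$
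for a constant $C_3\ge1$. To see this, normalize $g$ so that $\operatorname{Lip}(g)=1$, and let $\zeta>0$ be the slack in (10). Set
$$\theta=P^ng-\sqrt n\,\big((1-\varepsilon)\kappa+(s_0-C_3\varepsilon)\sigma(g)+\zeta/2\big).$$
By Lemma A.1(d), class $i$ is verified at radius $\lceil(1-\varepsilon)k\rceil$ with limiting probability at least $\mathcal N(s_i-C_3\varepsilon)\ge A_i-C\varepsilon$. This remains true if $\sigma(g)=0$, because $\zeta>0$.

**Step 3: Interpolation.** Let $P_t=Q+t(P-Q)$ for $t\in[0,1]$. Differentiating the product of transition probabilities gives
$$\partial_t\log P_t^n=z_h/\sqrt n+\text{a remainder of variance }o(1),\tag{11}$$
uniformly in $t$. Indeed, the initial state contributes $O(\Delta)$. The rest of the remainder is a score with Lipschitz constant $o(n^{-1/2})$, to which Lemma A.1(b) applies.

Define functions $\Psi_t:\Gamma^*\to[0,1]$ as follows.

- If $\kappa\le\varepsilon$, let $\Psi_t=\mathbf 1_{S_0}$.
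- If $\kappa>\varepsilon$, let $\Psi_t=\psi\big(F/\sqrt n-2(1-\varepsilon)\kappa t\big)$. Here $\psi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon^2,\infty)$, with $\psi'\le2\varepsilon^{-2}$.

In both cases, $\Psi_0=0$ on $S_1$, and $\Psi_1=1$ on $S_0$ for large $n$. So $m(t)=P_t^n\Psi_t$ starts below $\mathcal N(-s_1)$ and ends above $\mathcal N(s_0)$.

Put $\mathcal I(m)=\mathcal N'(\mathcal N^{-1}(m))$. Apply the mean value theorem to $\mathcal N^{-1}(m(t))$ on a subinterval where $m$ crosses this range. We obtain a time $t=t_n$ with
$$m(t)\in[\varepsilon,1-\varepsilon],\qquad m'(t)\ge S\,\mathcal I(m(t)).$$
Write $P_*$, $\Psi$, $m$ and $\mathcal I$ for the corresponding objects at this time. Then $\mathcal I\ge c\varepsilon$, and we may assume that $m$ converges.

By a diagonal argument, we may assume that the limit
$$\Lambda(g)=\lim\frac{\operatorname{Cov}_{P_*^n}(\Psi,g)}{\sqrt n\,\mathcal I}$$
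exists for every score $g$. The map $\Lambda$ is linear and vanishes on bounded scores. We claim that
$$|\Lambda(g)|\le\sigma(g).\tag{12}$$
Let $Z=(g-P_*^ng)/\sqrt n$. Since $0\le\Psi\le1$, every real $v$ satisfies $\mathbb E[\Psi Z]\le\mathbb E(Z-v)_++vm$. Take $v=\sigma(g)\mathcal N^{-1}(1-m)$. By Lemma A.1(b) and (d), the right side is $\sigma(g)\mathcal I+o(1)$. The same argument for $-g$ proves the claim.

If $\kappa\le\varepsilon$, then (11) and the choice of $t$ give $\Lambda(z_h)\ge S$. Hence $\sigma(z_h)\ge S$ by (12). By (9), the score $g=z_h$ satisfies (10) when $C_3$ is large enough.

It remains to treat $\kappa>\varepsilon$. Define
$$\widetilde F=\frac{\sqrt n\,\Psi}{\mathcal I},\qquad\lambda=\lim\frac{P_*^n\,\psi'\big(F/\sqrt n-2(1-\varepsilon)\kappa t\big)}{\mathcal I}.$$
Both $\operatorname{Lip}(\widetilde F)$ and $\lambda$ are at most $L:=C\varepsilon^{-3}$. Differentiating $m(t)$ and using (11) gives
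$$\Lambda(z_h)-2(1-\varepsilon)\kappa\lambda\ge S.\tag{13}$$
In particular $h\ne0$, so $\beta>0$.

**Step 4: Projection onto short words.** Let $M=\lceil n^{1/4}\rceil$. Choose $I$ uniformly from $\{0,\dots,n-1\}$ and, independently, $B$ uniformly from $\{0,\dots,M-1\}$. Given these, draw $U\sim P_*^I$ and $V\sim P_*^{n-I+B}$ independently. Put
$$G_n(u)=\mathbb E[\widetilde F(UuV)-\widetilde F(UV)].$$
Since $|G_n(u)|\le L|u|$, we may assume that $G_n$ converges pointwise to some $G$, with $G(\emptyset)=0$.

We first show that
$$\operatorname{Lip}(G)\le\lambda.\tag{14}$$
Fix $u$ and $u'$. By the mean value theorem,
$$|\widetilde F(UuV)-\widetilde F(Uu'V)|\le d(u,u')\Big(\frac{\psi'\big(F(UV)/\sqrt n-2(1-\varepsilon)\kappa t\big)}{\mathcal I}+o(1)\Big),$$
where the $o(1)$ is deterministic. The string $UV$ can be coupled with a sample of $P_*^n$ at expected distance $O(M)=o(\sqrt n)$. Since $\psi'$ is Lipschitz, the mean of the bracket tends to $\lambda$. This proves (14).

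Next we find the means and covariances of $G$. Let $X$ be a stationary run of $P_*$, independent of $(I,B)$, and write $X^j=X_1\cdots X_j$. For $u\in\Gamma^\ell$, put
$$\widehat G_n(u)=\mathbb E\big[\widetilde F(X^{n+B+\ell})\,\big|\,X_{I+1}\cdots X_{I+\ell}=u\big]-\mathbb E\widetilde F(UV).$$
Condition also on the $r$ letters following $u$, and couple in both directions by Lemma A.1(a). This gives $|\widehat G_n-G_n|\le CL$.

Let $a$ be a subsequential limit of $\mathbb E[\widetilde F(X^{n+B+1})-\widetilde F(X^{n+B})]$. Shifting $B$ by at most $\ell$ changes its law by $O(\ell/M)$, which tends to zero. Summing $\ell$ increments, we obtain
$$|\mu^\ell G-a\ell|\le CL.\tag{15}$$

For any $\chi:\Gamma^\ell\to\mathbb R$, averaging over $I$ gives
$$\operatorname{Cov}_{P_*^\ell}(\chi,\widehat G_n)=\frac1n\operatorname{Cov}\Big(\widetilde F(X^{n+B+\ell}),\;\sum_{i=0}^{n-1}\chi(X_{i+1}\cdots X_{i+\ell})\Big).$$
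The first argument on the right differs from $\widetilde F(X^n)$ by at most $L(M+\ell)$. The second differs from $z_\chi(X^n)$ by a bounded amount. For fixed $\varepsilon$ and $\chi$, both have standard deviation $O(\sqrt n)$. The right side therefore tends to $\Lambda(z_\chi)$, and so
$$|\operatorname{Cov}_{\mu^\ell}(\chi,G)-\Lambda(z_\chi)|\le CL\operatorname{sd}_{\mu^\ell}(\chi).\tag{16}$$

We use (16) twice. First take $\chi=G|_{\Gamma^\ell}$. By (12) and Lemma A.1(d),
$$\operatorname{sd}_{\mu^\ell}(G)\le\sqrt\ell+CL.\tag{17}$$

Then take $\chi=z_h|_{\Gamma^\ell}$. Its standard deviation is at most $C\beta\sqrt\ell$, and $z_\chi$ differs from $(\ell-r)_+z_h$ by a bounded score. Also $|\Lambda(z_h)|\le C\beta$ by (12) and (9). Hence
$$\operatorname{Cov}_{\mu^\ell}(z_h,G)=\ell\Lambda(z_h)+O(L\beta\sqrt\ell).$$
At $\mu$, the derivative of the log-probability of a word of length $\ell$, in the direction $\lim\sqrt n(P-Q)$, is $z_h$ plus an initial-state term bounded by $C\beta$. With (17), this gives
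$$\lim\sqrt n\,(P^\ell G-Q^\ell G)=\ell\Lambda(z_h)+O(L\beta\sqrt\ell).\tag{18}$$

**Step 5: Conclusion.** Put $b=a-\Lambda(z_h)/\sqrt n$. Recall that $P,Q\to\mu$ and $\Delta\sqrt n\to\beta>0$. By (15), (17) and (18), all hypotheses of Lemma A.5 hold for large $n$, with $C_0$ depending only on $(\Gamma,r,\alpha)$.

The resulting score $g$ does not depend on $n$. Letting $n\to\infty$ in the lemma and using (14),
$$\operatorname{Lip}(g)\le\lambda+CL\eta,\qquad\gamma(g)\ge\Lambda(z_h)-CL\beta\eta,\qquad\sigma(g)\le1+CL\eta.$$
We have $L\le C\varepsilon^{-3}$, $\beta+\kappa\le C\varepsilon^{-2}$, $S\le C/\varepsilon$ and $\eta\le c_0\varepsilon^6$. For small $c_0$, (13) therefore gives
$$\gamma(g)-2(1-\varepsilon)\kappa\operatorname{Lip}(g)\;\ge\;S-\varepsilon\;>\;(S-2\varepsilon)\,\sigma(g).$$
This implies (10) and completes the proof. $\square$
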